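\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\innervf}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\vf}{\mathfrak{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Gradient-Field Embeddings of Riemannian Manifolds\\ with Few Anchor Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hartmann, Li and Mio proved that the gradient of the heat kernel embeds a Riemannian $d$-manifold of bounded geometry into its Hilbert space of $L^2$ vector fields. We show that the values of these fields at finitely many anchor points already give an embedding, and that the number of anchors can be bounded in terms of $d$ alone. On any connected Riemannian manifold and at any scale, almost every choice of $2d+1$ anchors gives an injective immersion. It is an embedding if the heat semigroup has the Feller property, a much weaker condition than bounded geometry. The count drops to $d+2$ for analytic metrics at every scale, and for smooth closed manifolds at small scales. This is optimal up to an additive constant, since real projective space requires $d$ anchors. Finally, for a generic metric in any conformal class on a closed manifold of dimension $d\geq2$, three prescribed anchors give an embedding at all scales simultaneously, whereas two anchors never do.

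\bigskip\noindent
{\em Keywords:} Heat kernel embedding, anchor points, principal component analysis on manifolds, unique continuation, generic metrics.

\medskip\noindent
{\em 2020 Mathematics Subject Classification:} 58J35, 57R40, 62R30
\end{abstract}

\section{Introduction}

Linear methods such as principal component analysis (PCA) can be applied to data on a manifold once its points have been represented as vectors. The representation loses no topological or infinitesimal information if it is an embedding, and it is easiest to compute with if its dimension is small. This paper shows that a representation derived from the heat kernel can meet both requirements.

Let $(M,g)$ be a connected $d$-dimensional Riemannian manifold with heat kernel $k_t$. Hartmann, Li and Mio \cite{HLM} base their formulation of covariance and PCA on the map
\begin{equation}
\Phi_t\colon M\to\vf_2(M),\qquad \Phi_t(y)=v_y,\qquad v_y(x)\coloneqq\nabla_xk_t(x,y),
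\end{equation}
where $\vf_2(M)$ is the Hilbert space of $L^2$ vector fields. Their main theorem \cite[Theorems 5.4 and A.7]{HLM} states that $\Phi_t$ is an embedding for each $t>0$ if $M$ is complete and has bounded geometry. For computation, they introduce a model called RiePCA, which retains only the values of $v_y$ at a tuple of {\em anchors} $X=(x_1,\ldots,x_r)\in M^r$. This replaces $\Phi_t$ with
\begin{equation}\label{E:anchored}
\Phi_{t,X}\colon M\to T_{x_1}M\times\cdots\times T_{x_r}M,\qquad
\Phi_{t,X}(y)\coloneqq\big(v_y(x_1),\ldots,v_y(x_r)\big).
\end{equation}
The embedding theorem of \cite{HLM} does not cover this map, so we ask how many anchors are needed for it to be an embedding.

In $\real^d$, the vector $v_y(x)$ is a positive multiple of $y-x$. Each anchor thus records a bearing, and three non-collinear anchors locate $y$. On a general manifold, heat reaches an anchor along many routes, and one might expect the number of anchors to grow with the size and complexity of $M$. We prove that it does not.
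\begin{enumerate}[label=(\roman*)]
\item For every $(M,g)$ and $t>0$, almost every choice of $2d+1$ anchors makes $\Phi_{t,X}$ an injective immersion. If $M$ has the Feller property, then $\Phi_{t,X}$ and $\Phi_t$ are embeddings (Theorem~\ref{T:general}). This contains the theorem of \cite{HLM}. It also covers all complete manifolds with Ricci curvature bounded below and all Cartan--Hadamard manifolds.
\item If $g$ is real analytic, then $d+2$ anchors suffice at every scale. For a smooth metric on a closed manifold, $d+2$ anchors suffice at every small scale (Theorem~\ref{T:dplus2}). On $\real P^d$, fewer than $d$ anchors fail at every scale (Example~\ref{EX:rp}).
\item If $M$ is closed and $d\geq2$, three prescribed anchors give an embedding at all scales for a generic metric conformal to $g$. The number three is optimal (Theorem~\ref{T:three}).
\end{enumerate}

Heat kernel embeddings originate with B\'erard, Besson and Gallot \cite{BBG}, whose target space is $\ell^2$. Jones, Maggioni and Schul \cite{JMS} obtained local charts from $d$ heat kernels. The closest global result is due to Portegies \cite{Por}, who embeds a closed manifold by the values $k_t(x_i,\cdot)$, for small $t$ and a sufficiently fine net $\{x_i\}$. His number of points depends on the volume, the injectivity radius and a Ricci lower bound. His maps are also nearly isometric, which we do not claim for ours. Bounds of a similar kind for embeddings by eigenfunctions appear in \cite{Bat,Por}.

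The Whitney count $2d+1$ is familiar in parameter identification. Sontag \cite{Son} proved that $2d+1$ generic analytic measurements identify $d$ parameters; see \cite{AGARD,APSS} for extensions. For analytic metrics on closed manifolds, the injectivity in (i) can be deduced from this principle and \cite{HLM}. Alberti, Sanna and Santacesaria \cite{ASS} replace analyticity with a rank condition on first derivatives. Kukavica and Robinson \cite{KR} replace it with finite order of vanishing, treating fractal families of functions at the cost of a larger count. The counting argument behind (i) combines these ideas. Statements (ii) and (iii) go below the Whitney count by exploiting the fact that each anchor records a gradient. The proof of (iii) follows the transversality scheme that Uhlenbeck \cite{Uhl} used for eigenfunctions. Its main new ingredient is a surjectivity theorem for conformal variations of the heat kernel at a fixed time.

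\paragraph{Organization.} Section~\ref{S:prelim} lists the facts about the heat kernel that we use. Section~\ref{S:count} contains a unique continuation lemma and the counting argument. Statements (i), (ii) and (iii) are established in Sections~\ref{S:general}, \ref{S:dplus2} and \ref{S:three}, and Section~\ref{S:summary} discusses what remains open. The conformal variation is computed in the Appendix.

\section{Preliminaries}\label{S:prelim}

Throughout, $(M,g)$ is a smooth, connected Riemannian manifold without boundary, of dimension $d\geq1$. We do not assume completeness. All manifolds are second countable, and ``almost every'' refers to the product of the volume measures. The inner product of $\vf_2(M)$ is written $\innervf{\cdot}{\cdot}$. A smooth function or section is {\em flat} at a point if it vanishes there to infinite order.

Let $L$ be the Friedrichs extension of $-\Delta$, let $P_t=e^{-tL}$, and let $k_t$ be the kernel of $P_t$, that is, the minimal heat kernel. The following properties are standard \cite{Gri}.
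\begin{enumerate}[label=(H\arabic*)]
\item The kernel is smooth in $(x,y,t)$, symmetric and positive. It solves the heat equation, and $\int_Mk_t(x,y)\,dvol(x)\leq1$.
\item On the domain of $L^{1/2}$ we have $\|\nabla f\|=\|L^{1/2}f\|_{L^2}$. For every compact set $K$ and $m\geq0$, there are $C$ and $N$ such that $\|f\|_{C^m(K)}\leq C\|(1+L)^Nf\|_{L^2}$. In particular, $P_sf\to f$ in $C^\infty(M)$ as $s\to0^+$, for $f\in C_c^\infty(M)$.
\item If $U$ is a neighborhood of $x$ and $t>0$, there is $C$ such that every solution $u$ of the heat equation on $U\times(t/2,2t)$ satisfies $\|\nabla u(x,t)\|\leq C\|u\|_{L^1(U\times(t/2,2t))}$.
\end{enumerate}
When $M$ is closed, we use two further properties.
\begin{enumerate}[label=(H\arabic*),resume]
\item On the open set of pairs $(x,y)$ with $x$ outside the cut locus of $y$,
\[
k_t(x,y)=(4\pi t)^{-d/2}e^{-d_g^2(x,y)/4t}\,a_t(x,y).
\]
As $t\to0^+$, the function $a_t$ converges locally uniformly with all derivatives to a positive function that equals $1$ on the diagonal \cite[Theorem 1.1]{Lud}. On compact sets disjoint from the diagonal, $k_t$ and all its derivatives are $O(t^N)$ for every $N$ \cite[Theorem 3.5]{Lud}.
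\item As an element of $C^\infty(M\times M\times(0,\infty))$, the heat kernel depends continuously on the metric in the $C^\infty$ topology. It is jointly smooth in the parameters of any smooth finite-dimensional family of metrics (see \cite[Section 2.7]{BGV}).
\end{enumerate}

\begin{definition}
The manifold $M$ is {\em Feller} if, for every $s>0$ and every continuous $f$ with compact support, $P_sf(y)\to0$ as $y$ leaves every compact set.
\end{definition}

Closed manifolds are trivially Feller. So are complete manifolds with Ricci curvature bounded below, by a theorem of Yau, and Cartan--Hadamard manifolds, by a theorem of Azencott; see \cite{PS}. In particular, manifolds of bounded geometry are Feller.

A {\em source} is a nonzero real distribution $\nu$ on $M$ with finite support. We set $P_t\nu(x)\coloneqq\nu(k_t(x,\cdot))$. By (H2), the functional $f\mapsto\nu(P_tf)$ is bounded on $L^2(M)$. Hence $P_t\nu\in L^2(M)$ and
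\begin{equation}\label{E:duality}
\inner{P_t\nu}{f}_{L^2}=\nu(P_tf),\qquad P_{t+s}\nu=P_tP_s\nu.
\end{equation}
For $h\in T_yM$, let $\delta'_h$ be the distribution $f\mapsto df_y(h)$.

The map $y\mapsto P_s\delta_y\in L^2(M)$ is smooth, because (H2) bounds the Taylor remainders of $P_sf$ uniformly over the unit ball of $L^2(M)$. The operator $\nabla P_{t/2}\colon L^2(M)\to\vf_2(M)$ is bounded, again by (H2). Thus $\Phi_t$ is well defined and smooth on any $M$, and
\begin{equation}\label{E:sources}
v_y=\nabla P_t\delta_y,\qquad v_y-v_{y'}=\nabla P_t(\delta_y-\delta_{y'}),\qquad d(\Phi_t)_y(h)=\nabla P_t\delta'_h.
\end{equation}
Our task is therefore to find anchors at which none of these vector fields vanishes simultaneously.

\section{Anchors in General Position}\label{S:count}

We first show that the fields in \eqref{E:sources} have zeros of finite order. The proof uses the known device of adding a variable to obtain an elliptic equation (cf.\,\cite{Lin}). It also uses Aronszajn's theorem \cite{Aro}: a harmonic function on a connected Riemannian manifold that is flat at one point vanishes identically.

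\begin{lemma}\label{L:uc}
For every source $\nu$ and $t>0$, the vector field $\nabla P_t\nu$ is not flat at any point. If $g$ is real analytic, then so is $P_t\nu$.
\end{lemma}

\begin{proof}
Write $b_s=P_s\nu$ and define
\[
H(\cdot,\sigma)\coloneqq\cosh(\sigma L^{1/2})\,e^{-tL/2}\,b_{t/2},\qquad\sigma\in\real.
\]
Each function $(1+\lambda)^N\partial_\sigma^j\cosh(\sigma\sqrt\lambda)\,e^{-t\lambda/2}$ is bounded on $\lambda\geq0$, locally uniformly in $\sigma$. By the spectral theorem and (H2), $H$ is smooth on $M\times\real$ and $(\partial_\sigma^2+\Delta)H=0$. Moreover, $H$ is even in $\sigma$ and $H(\cdot,0)=b_t$. Harmonic functions of an analytic metric are analytic, which gives the second assertion.

Suppose that $\nabla b_t$ is flat at $x_0$, and let $c=b_t(x_0)$. At $\sigma=0$, the odd $\sigma$-derivatives of $H$ vanish and $\partial_\sigma^{2j}H=(-\Delta)^jb_t$. Thus $H-c$ is flat at $(x_0,0)$, and Aronszajn's theorem gives $b_t\equiv c$. By (H2), $L^{1/2}P_{t-s}b_s=0$ for $0<s<t$. The spectral theorem then gives $b_s\in\ker L$, so that $b_s=P_{t-s}b_s\equiv c$. For $f\in C_c^\infty(M)$, we obtain
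\[
\nu(f)=\lim_{s\to0^+}\nu(P_sf)=c\int_Mf\,dvol.
\]
Since $\nu$ has finite support, $c=0$. Hence $\nu=0$, a contradiction.
\end{proof}

The counting argument will be applied both to zero sets and to cut loci, so we state it in a form that covers the two cases.

\begin{definition}
Let $N$ be a manifold. A set $Z\subseteq M\times N$ is {\em thin} if there are countably many manifolds $Y_j$ and smooth maps $(f_j,\pi_j)\colon Y_j\to M\times N$ with the following properties. Each $\pi_j$ is a submersion, and each point of $Z$ is the image of a point of some $Y_j$ at which the restriction of $df_j$ to $\ker d\pi_j$ has rank less than $d$.
\end{definition}

Countable unions of thin sets are thin. If $u$ is a smooth function on an open subset of $M\times N$, then
\begin{equation}\label{E:hyper}
\{(x,p)\colon u(x,p)=0,\ \nabla_xu(x,p)\neq0\}
\end{equation}
is thin, because it is a manifold that submerses onto an open subset of $N$ with fibers of dimension $d-1$.

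\begin{lemma}\label{L:count}
Let $N$ be a manifold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $Z\subseteq M\times N$ is thin and $r>\dim N$, then for almost every $X\in M^r$ there is no $p\in N$ with $(x_i,p)\in Z$ for all $i$.
\item Let $F$ be a smooth section of a vector bundle over $M\times N$. If no $F(\cdot,p)$ is flat at any point, then the zero set of $F$ is thin.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each fiber product $Y_{j_1}\times_N\cdots\times_NY_{j_r}$ is a manifold, and $(f_{j_1},\ldots,f_{j_r})$ maps it smoothly to $M^r$. Suppose that $(x_i,p)\in Z$ for all $i$. Then $X$ is the value of one of these countably many maps at a point where its rank is at most $\dim N+r(d-1)<rd$. Sard's theorem shows that such $X$ form a null set.

(ii) Cover $M\times N$ by countably many product charts over which the bundle is trivial. If $F(\cdot,p)$ vanishes at $x$ to order exactly $m\geq1$, then $(x,p)$ belongs to the set \eqref{E:hyper}, where $u$ is a suitable $x$-derivative of order $m-1$ of a component of $F$. There are countably many such functions $u$.
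\end{proof}

\section{The Anchored Embedding}\label{S:general}

On a non-compact manifold, we need to control the behavior of $\Phi_{t,X}$ at infinity.

\begin{lemma}\label{L:feller}
Let $M$ be Feller. If $\Phi_{t,X}$ is an injective immersion that omits the value $0$, then it is an embedding.
\end{lemma}

\begin{proof}
We may assume that $M$ is not compact. Choose $\chi\in C_c^\infty(M)$ with $0\leq\chi\leq1$ and $\chi=1$ near the anchors. By (H3),
\[
\|v_y(x_i)\|\leq C\int_{t/2}^{2t}P_s\chi(y)\,ds,
\]
with $C$ independent of $y$. Since $0\leq P_s\chi\leq1$, dominated convergence shows that the right-hand side tends to $0$ at infinity. Sending $\infty$ to $0$ thus extends $\Phi_{t,X}$ to a continuous injection of the one-point compactification of $M$. This extension is a homeomorphism onto its image.
\end{proof}

\begin{theorem}\label{T:general}
Let $M$ be a connected Riemannian manifold of dimension $d\geq1$.
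\begin{enumerate}[label=\textup{(\roman*)}]
\item For each $t>0$, the map $\Phi_t$ is an injective immersion.
\item For each $t>0$ and $r\geq2d+1$, the map $\Phi_{t,X}$ is an injective immersion for almost every $X\in M^r$.
\item If $r\geq2d+2$, then for almost every $X\in M^r$, the map $\Phi_{t,X}$ is an injective immersion for all $t>0$.
\end{enumerate}
If $M$ is Feller, all three statements hold with ``embedding'' in place of ``injective immersion''.
\end{theorem}

\begin{proof}
Statement (i) follows from \eqref{E:sources} and Lemma~\ref{L:uc}. For (ii), consider the three families of sources
\[
\delta_y\quad(y\in M),\qquad\delta_y-\delta_{y'}\quad(y\neq y'),\qquad\delta'_h\quad(h\in TM,\ \|h\|=1).
\]
Their parameter manifolds have dimensions $d$, $2d$ and $2d-1$. By Lemmas~\ref{L:uc} and \ref{L:count}, for almost every $X$, none of the corresponding fields $\nabla P_t\nu$ vanishes at all anchors. By \eqref{E:sources}, this says that $\Phi_{t,X}$ omits $0$, is injective, and is an immersion. For (iii), we include $t$ among the parameters, which raises each dimension by one.

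Now let $M$ be Feller. Lemma~\ref{L:feller} applies to (ii) and (iii). For (i), suppose that $v_{y_n}\to v_y$ in $\vf_2(M)$. If a subsequence of $(y_n)$ tended to infinity, then along it
\[
\innervf{v_y}{w}=\lim\innervf{v_{y_n}}{w}=-\lim P_t(\operatorname{div}w)(y_n)=0
\]
for every smooth field $w$ with compact support. This is impossible because $v_y\neq0$. Hence $(y_n)$ stays in a compact set, and by injectivity its only accumulation point is $y$. Thus $\Phi_t^{-1}$ is continuous on the image.
\end{proof}

\begin{remark}
The anchors in Theorem~\ref{T:general} can be chosen in any set of positive volume, such as an arbitrarily small ball. Also, Lemma~\ref{L:uc} implies that $P_t\nu$ itself is nowhere flat. The same proof therefore applies to the scalar map $y\mapsto(k_t(x_i,y))_{i=1}^r$ of \cite{Por}: at any scale, almost every choice of $2d+1$ points embeds a closed manifold.
\end{remark}

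\section{Reduction to $d+2$ Anchors}\label{S:dplus2}

So far, each anchor has been credited with a single equation. If $y\mapsto v_y(x)$ is a local diffeomorphism, the anchor $x$ imposes $d$ independent equations. We show that it is enough for each point $y$ to have one such anchor, which may depend on $y$.

\begin{definition}
Let $A_t(x,y)\colon T_yM\to T_xM$ be the differential of $y\mapsto v_y(x)$. A tuple $X\in M^r$ is {\em regular at scale $t$} if for every $y\in M$ there is an $i$ such that $A_t(x_i,y)$ is invertible.
\end{definition}

\begin{proposition}\label{P:regular}
Let $t>0$ and $r\geq d+2$. For almost every $X\in M^r$ that is regular at scale $t$, the map $\Phi_{t,X}$ is an injective immersion that omits $0$.
\end{proposition}

\begin{proof}
Regularity implies that $\Phi_{t,X}$ is an immersion. Since $r>d$, the value $0$ is omitted for almost every $X$, as in the proof of Theorem~\ref{T:general}.

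Let $\mathcal B_i$ be the set of $X\in M^r$ for which there are $y\neq y'$ such that $\Phi_{t,X}(y)=\Phi_{t,X}(y')$ and $A_t(x_i,y)$ is invertible. It is the projection of a locally closed set, so it is $\sigma$-compact and hence measurable. A regular tuple for which injectivity fails lies in some $\mathcal B_i$. It thus suffices to show that each $\mathcal B_i$ is null.

Fix $x_i$. By the implicit function theorem,
\[
N=\{(y,y')\colon y\neq y',\ A_t(x_i,y)\text{ is invertible},\ v_y(x_i)=v_{y'}(x_i)\}
\]
is empty or a $d$-dimensional submanifold of $M\times M$. Apply Lemmas~\ref{L:uc} and \ref{L:count} to the family $v_y-v_{y'}$, $(y,y')\in N$, and to the other $r-1>d$ anchors. This shows that the slice of $\mathcal B_i$ over $x_i$ is null. Fubini's theorem finishes the proof.
\end{proof}

The next two lemmas supply regular tuples.

\begin{lemma}\label{L:analytic}
If $g$ is real analytic, $t>0$ and $r>d$, then almost every $X\in M^r$ is regular at scale $t$.
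\end{lemma}

\begin{proof}
Fix $y$. Since $A_t(x,y)h=\nabla P_t\delta'_h(x)$, Lemma~\ref{L:uc} shows that $\det A_t(\cdot,y)$ is an analytic section of a line bundle over $M$. For $h\neq0$, \eqref{E:duality} and Lemma~\ref{L:uc} give
\[
\inner{A_t(y,y)h}{h}=\delta'_h(P_t\delta'_h)=\|P_{t/2}\delta'_h\|_{L^2}^2>0.
\]
So this section is nonzero at $x=y$. As $M$ is connected, it is nowhere flat. Now apply Lemma~\ref{L:count} with $N=M$ and $F=\det A_t$.
\end{proof}

\begin{lemma}\label{L:small}
If $M$ is closed and $r>d$, then the set of $X\in M^r$ that are not regular at scale $t$ has volume tending to $0$ as $t\to0^+$.
\end{lemma}

\begin{proof}
Let $\mathcal C\subseteq M\times M$ be the closed set of pairs $(x,y)$ such that $x=y$ or $x$ lies in the cut locus of $y$. We claim that $\mathcal C$ is thin.

The diagonal is covered by $Y=M$ with $f=\pi=\mathrm{id}$. The conjugate pairs are covered by $Y=TM$ with $f=\exp$ and $\pi$ the bundle projection. Every remaining pair in $\mathcal C$ is joined by two distinct minimizing geodesics, along which it is not conjugate. Cover the nonzero vectors at which $(\exp,\pi)\colon TM\to M\times M$ is a local diffeomorphism by countably many open sets on which it is a diffeomorphism onto its image. The norm on $TM$ induces smooth functions $\ell_j(x,y)$ on these images. By the Gauss lemma, $\nabla_x\ell_j$ is the final unit velocity of the corresponding geodesic. Distinct geodesics of the same length ending at $x$ have distinct final velocities. Hence each remaining pair lies in a set \eqref{E:hyper} with $u=\ell_j-\ell_{j'}$, and the claim follows.

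For $\epsilon>0$, let $K_\epsilon$ be the compact set of pairs at distance at least $\epsilon$ from $\mathcal C$. Let $\Omega_\epsilon$ be the set of $X$ such that every $y$ satisfies $(x_i,y)\in K_\epsilon$ for some $i$. By Lemma~\ref{L:count} and the compactness of $M$, the sets $\Omega_\epsilon$ increase to a set of full measure as $\epsilon\to0$. It remains to show that $A_t$ is invertible on $K_\epsilon$ for all small $t$.

Off $\mathcal C$, (H4) gives $2t\nabla_xk_t=k_t\alpha_t$ and $2t\nabla_yk_t=k_t\beta_t$, where
\[
\alpha_t=\log_xy+2t\nabla_x\log a_t,\qquad\beta_t=\log_yx+2t\nabla_y\log a_t.
\]
Let $B_t$ be the differential of $\alpha_t$ with respect to $y$. Then
\[
2t\,A_th=k_t\Big(B_th+\frac{\inner{\beta_t}{h}}{2t}\,\alpha_t\Big).
\]
Uniformly on $K_\epsilon$, the map $B_t$ converges to the inverse of the differential of $\exp_x$ at $\log_xy$. Thus, for small $t$, $B_t$ is invertible, and $A_t$ is invertible exactly when $2t+\inner{\beta_t}{B_t^{-1}\alpha_t}\neq0$. Since $B_t^{-1}\alpha_t\to-\log_yx$, this quantity converges uniformly to $-d_g^2(x,y)$, which is bounded away from zero on $K_\epsilon$.
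\end{proof}

\begin{theorem}\label{T:dplus2}
Let $M$ be a connected Riemannian manifold of dimension $d\geq1$, and let $r\geq d+2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $g$ is real analytic, then for each $t>0$ and almost every $X\in M^r$, the map $\Phi_{t,X}$ is an injective immersion, and an embedding if $M$ is Feller.
\item If $M$ is closed and $g$ is smooth, then the proportion of $X\in M^r$ for which $\Phi_{t,X}$ is an embedding tends to $1$ as $t\to0^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Proposition~\ref{P:regular} and Lemma~\ref{L:feller} with Lemma~\ref{L:analytic} for (i), and with Lemma~\ref{L:small} for (ii).
\end{proof}

\begin{example}\label{EX:rp}
Let $M=\real P^d$, $d\geq2$, with the round metric, and regard its points as lines in $\real^{d+1}$. The orthogonal map that is the identity on a line $x$ and minus the identity on $x^\perp$ induces an isometry of $M$. This isometry fixes $x$, has differential $-I$ there, and fixes every line $y\perp x$. For such $y$ it preserves $k_t(\cdot,y)$, so $v_y(x)=-v_y(x)=0$.

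If $r\leq d-1$, the common orthogonal complement of $x_1,\ldots,x_r$ has dimension at least two. Then $\Phi_{t,X}$ vanishes on a whole projective line. Hence no choice of fewer than $d$ anchors gives an embedding at any scale, and the count in either part of Theorem~\ref{T:dplus2} cannot be lowered by more than two.
\end{example}

\section{Three Anchors for Generic Metrics}\label{S:three}

In this section $M$ is closed. We show that the obstruction in Example~\ref{EX:rp} disappears under an arbitrarily small conformal perturbation. We start with an obstruction that is present for every metric.

\begin{proposition}\label{P:two}
If $X$ consists of at most two anchors, then $\Phi_{t,X}$ fails to be injective for all sufficiently small $t$.
\end{proposition}

\begin{proof}
It suffices to treat two distinct anchors. For $w=(w_1,w_2)$ in the closed unit ball of $T_{x_1}M\times T_{x_2}M$, put $y_i=\exp_{x_i}(\sqrt t\,w_i)$ and
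\[
G_t(w)\coloneqq2\sqrt t\,(4\pi t)^{d/2}\big(v_{y_1}(x_1)-v_{y_2}(x_1),\ v_{y_2}(x_2)-v_{y_1}(x_2)\big).
\]
By (H4), $G_t(w)$ converges uniformly to $(e^{-\|w_1\|^2/4}w_1,\,e^{-\|w_2\|^2/4}w_2)$. For small $t$, we thus have $\inner{G_t(w)}{w}>0$ on the unit sphere, so $G_t$ has a zero by Brouwer's theorem. At this zero, $\Phi_{t,X}(y_1)=\Phi_{t,X}(y_2)$. Moreover, $y_1\neq y_2$ once $2\sqrt t<d_g(x_1,x_2)$.
\end{proof}

For $\varphi\in C^\infty(M)$, let $k_t^\varphi$ be the heat kernel of $e^{2\varphi}g$, and set $P_t^\varphi\nu(x)=\nu(k_t^\varphi(x,\cdot))$. We use differentials rather than gradients so that the target space does not depend on the metric. The following proposition is proved in the Appendix.

\begin{proposition}\label{P:onto}
Let $d\geq2$ and $t>0$. Let $\nu$ be a source, and let $x_1,\ldots,x_r$ be distinct critical points of $P_t\nu$ outside the support of $\nu$. Then the derivative at $\varphi=0$ of
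\[
\varphi\longmapsto\big(d(P_t^\varphi\nu)_{x_1},\ldots,d(P_t^\varphi\nu)_{x_r}\big)\in T^*_{x_1}M\times\cdots\times T^*_{x_r}M
\]
is surjective.
\end{proposition}

\begin{theorem}\label{T:three}
Let $(M,g)$ be a closed, connected Riemannian manifold of dimension $d\geq2$, and let $X$ consist of three distinct points. There is a residual, hence dense, set of $\varphi\in C^\infty(M)$ such that, for the metric $e^{2\varphi}g$, the map $\Phi_{t,X}$ is an embedding for all $t>0$. With fewer than three anchors, no metric has this property.
\end{theorem}

\begin{proof}
The last assertion follows from Proposition~\ref{P:two}. For the first, we must arrange that the anchors are never all critical for $P_t^\varphi\nu$, where $\nu=\delta_y-\delta_{y'}$ with $y\neq y'$, or $\nu=\delta'_h$ with $h$ a $g$-unit vector.

Let $M'=M\setminus\{x_1,x_2,x_3\}$. We divide the pairs $p=(\nu,t)$ into finitely many manifolds $N$, and on each we use only the anchors outside the support of $\nu$:
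\begin{center}
\begin{tabular}{lcc}
\toprule
Source & $\dim N$ & Anchors used\\
\midrule
$\delta_y-\delta_{y'}$, with $y\neq y'$ in $M'$ & $2d+1$ & $3$\\
$\delta_y-\delta_{x_i}$, with $y\in M'$ & $d+1$ & $2$\\
$\delta_{x_i}-\delta_{x_j}$, with $i\neq j$ & $1$ & $1$\\
$\delta'_h$, with $h$ based in $M'$ & $2d$ & $3$\\
$\delta'_h$, with $h$ based at $x_i$ & $d$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
Fix one such $N$. Let $V$ be the product of the cotangent spaces at the anchors used, and let $F(\varphi,p)\in V$ list the differentials of $P_t^\varphi\nu$ at those anchors. Since $d\geq2$, we have $\dim V>\dim N$ in every row. By Baire's theorem, it suffices to show that
\[
\mathcal G_K=\{\varphi\in C^\infty(M)\colon F(\varphi,p)\neq0\text{ for all }p\in K\}
\]
is open and dense for every compact $K\subseteq N$. Openness follows from (H5).

For density, fix $\varphi_0$ and let $K_0$ be the compact zero set of $F(\varphi_0,\cdot)$ in $K$. Apply Proposition~\ref{P:onto} to the metric $e^{2\varphi_0}g$. By compactness, there is a finite-dimensional subspace $Q\subseteq C^\infty(M)$ such that the derivative of $F$ along $Q$ is surjective at each point of $\{\varphi_0\}\times K_0$. Hence there are neighborhoods $B$ of $\varphi_0$ in $\varphi_0+Q$ and $O$ of $K_0$ in $N$ such that $F$ is a submersion on $B\times O$ and has no zero on $B\times(K\setminus O)$.

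The zero set of $F$ in $B\times O$ is empty or a manifold of dimension $\dim Q+\dim N-\dim V<\dim Q$. Its projection to $B$ is therefore null. So almost every point of $B$ lies in $\mathcal G_K$, and $\varphi_0$ lies in the closure of $\mathcal G_K$.
\end{proof}

\section{Summary and Discussion}\label{S:summary}

We have extended the gradient-field embedding theorem to all Feller manifolds and shown that it survives restriction to a few anchors. This has a direct consequence for RiePCA. If a probability measure has full support, then the centered vectors $\Phi_{t,X}(y)-\bar v$, where $\bar v$ is the mean, are orthogonal to the kernel of the covariance operator. The principal component scores of $y$ thus determine $\Phi_{t,X}(y)$ affinely, and they embed $M$ whenever $\Phi_{t,X}$ does.

For generic metrics on closed manifolds of dimension at least two, the number of anchors needed to work at all scales is exactly three. The worst case is not determined exactly. For analytic metrics at a given scale, and for smooth closed manifolds at small scales, it lies between $d$ and $d+2$. When $d=1$, Proposition~\ref{P:two} shows that the count in Theorem~\ref{T:dplus2} cannot be lowered. For arbitrary smooth metrics and scales, our upper bound is $2d+1$. It would drop to $d+2$ if $\det A_t(\cdot,y)$ were known to be nowhere flat. We also do not know whether $\Phi_t$ is always a homeomorphism onto its image in the absence of the Feller property. Finally, our arguments are qualitative, and bounds on the distortion of $\Phi_{t,X}$ would be needed to assess its sensitivity to noise.

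\appendix
\section{Appendix}

We prove Proposition~\ref{P:onto} by testing the derivative on rapidly oscillating conformal factors, as in geometric optics. The leading term of the response is a polynomial in the frequency, and we first check that this polynomial is not zero.

\subsection{A Polynomial Lemma}

Fix $0\neq\xi\in\real^d$, with $d\geq2$. Write $\rho=|\eta|^2$ for $\eta\in\real^d$, and let $\Delta_0$ be the Euclidean Laplacian. For a real homogeneous polynomial $q$ of degree $n$, define
\begin{equation}
\D q\coloneqq2\,n!\,(\xi\cdot\eta)\,q-(n-1)!\,\rho\,\partial_\xi q,
\end{equation}
where the second term is omitted if $n=0$. This polynomial is homogeneous of degree $n+1$.

\begin{lemma}\label{L:poly}
Let $q\neq0$ be a real homogeneous polynomial of degree $n$. Then $\D q\neq0$. If $d\geq3$ and $n\geq2$, then also $(d-2)\D q+\rho\,\D\Delta_0q\neq0$.
\end{lemma}

\begin{proof}
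The polynomial $\rho$ is irreducible, hence prime, in $\real[\eta]$. Write $q=\rho^lq_0$ with $q_0$ not divisible by $\rho$. Since $\rho\,\partial_\xi q=2l(\xi\cdot\eta)q+\rho^{l+1}\partial_\xi q_0$, we have
\begin{equation}\label{E:congruence}
\D q\equiv\kappa\,(\xi\cdot\eta)\,q\pmod{\rho^{l+1}}.
\end{equation}
Here $\kappa=2(n-1)!\,(n-l)$ if $n\geq1$, and $\kappa=2$ if $n=0$. As $2l\leq n$, we have $\kappa>0$. Since $\rho^{l+1}$ does not divide $(\xi\cdot\eta)q$, the first assertion follows.

For the second, it suffices to show that $\rho\,\D\Delta_0q$ is congruent modulo $\rho^{l+1}$ to a non-negative multiple of $(\xi\cdot\eta)q$. If $l=0$, it is congruent to $0$. If $l\geq1$, then
\[
\Delta_0q=\rho^{l-1}(c\,q_0+\rho\,\Delta_0q_0),\qquad c=2l(2n-2l+d-2)>0.
\]
Applying \eqref{E:congruence} to $\Delta_0q$ gives $\rho\,\D\Delta_0q\equiv\kappa'c\,(\xi\cdot\eta)q\pmod{\rho^{l+1}}$ with $\kappa'>0$.
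\end{proof}

The operator $\D$ will arise as follows. For a unit vector $\eta$ and a polynomial $q(z)$, set
\[
E_\eta(q)\coloneqq\Big[(\ii\,\xi\cdot\eta+\partial_\xi)\sum_{j\geq0}(2\ii\,\partial_\eta)^jq\Big](0),
\]
where $\partial_\xi$ and $\partial_\eta$ are directional derivatives in $z$. If $q$ is homogeneous of degree $n$, then $\partial_\eta^nq=n!\,q(\eta)$. It follows that
\begin{equation}\label{E:ED}
E_\eta(q)=-(2\ii)^{n-1}\D q(\eta),\qquad\text{and}\qquad E_\eta(2\ii\,\partial_\eta q)=E_\eta(q)\quad\text{if }n\geq2.
\end{equation}

\subsection{Conformal Variations of the Heat Kernel}

\begin{proof}[Proof of Proposition~\ref{P:onto}]
Write $b_s=P_s\nu$. For $\varphi\in C^\infty(M)$, let $\dot b_s$ be the derivative of $P_s^{\epsilon\varphi}\nu$ at $\epsilon=0$. If the proposition fails, there are vectors $\xi_i\in T_{x_i}M$, not all zero, such that
\begin{equation}\label{E:annihilate}
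\sum_{i=1}^rd(\dot b_t)_{x_i}(\xi_i)=0\qquad\text{for all }\varphi.
\end{equation}
We may assume that $\xi\coloneqq\xi_1\neq0$. Choose normal coordinates $z$ on a ball $U$ centered at $x_1$ whose closure avoids the other anchors and the support of $\nu$. From now on, $\varphi$ has compact support in $U$. By (H4), $b$ extends smoothly to $\overline U\times[0,t]$ and is flat at $s=0$.

\medskip\noindent
{\em Step 1: the variational equation.} Let $\Delta_\epsilon$ and $vol_\epsilon$ be the Laplacian and volume measure of $e^{2\epsilon\varphi}g$, so that
\[
\Delta_\epsilon u=e^{-2\epsilon\varphi}\big(\Delta u+(d-2)\epsilon\inner{\nabla\varphi}{\nabla u}\big).
\]
For $f\in C^\infty(M)$, consider the function $s\mapsto\int_Mb_s\,P^{\epsilon\varphi}_{t-s}f\,dvol_\epsilon$. It tends to $\nu(P_t^{\epsilon\varphi}f)$ as $s\to0^+$, because $\varphi$ vanishes near the support of $\nu$. Integrating its derivative over $(0,t)$ gives
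\[
P_t^{\epsilon\varphi}\nu-b_t=\int_0^tP^{\epsilon\varphi}_{t-s}(\Delta_\epsilon-\Delta)b_s\,ds.
\]
Divide by $\epsilon$ and let $\epsilon\to0$, using (H5) and dominated convergence. The same computation applies at every time in $(0,t]$. It shows that $\dot b$ is the smooth solution on $M\times[0,t]$ of
\begin{equation}\label{E:variation}
(\partial_s-\Delta)\dot b=(d-2)\inner{\nabla\varphi}{\nabla b}-2\varphi\Delta b,\qquad\dot b_0=0.
\end{equation}
By linearity, \eqref{E:annihilate} and \eqref{E:variation} extend to complex-valued $\varphi$.

\medskip\noindent
{\em Step 2: an oscillating factor.} Fix a unit vector $\eta\in\real^d$ and a function $\chi\in C_c^\infty(U)$ equal to $1$ near $x_1$. Put $\psi=\eta\cdot z$ and take $\varphi=\chi e^{\ii\tau\psi}$, with $\tau\geq1$. For any smooth $W$ supported in $U\times[0,t]$,
\[
(\partial_s-\Delta)(e^{\ii\tau\psi}W)=e^{\ii\tau\psi}\tau^2\|\nabla\psi\|^2(W-TW),
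\]
and the right-hand side of \eqref{E:variation} is $e^{\ii\tau\psi}\tau^2\|\nabla\psi\|^2\,Sb$. Here
\begin{align*}
TW&=\|\nabla\psi\|^{-2}\Big(\frac{2\ii\inner{\nabla\psi}{\nabla W}+\ii(\Delta\psi)W}{\tau}-\frac{(\partial_s-\Delta)W}{\tau^2}\Big),\\
Sb&=\|\nabla\psi\|^{-2}\Big(\frac{\ii(d-2)\chi\inner{\nabla\psi}{\nabla b}}{\tau}+\frac{(d-2)\inner{\nabla\chi}{\nabla b}-2\chi\Delta b}{\tau^2}\Big).
\end{align*}
Let $W=\sum_{j=0}^{J-1}T^jSb$. This function is supported in $\operatorname{supp}\chi\times[0,t]$ and vanishes at $s=0$. Moreover,
\[
(\partial_s-\Delta)(\dot b-e^{\ii\tau\psi}W)=e^{\ii\tau\psi}\tau^2\|\nabla\psi\|^2\,T^JSb.
\]
Fix an integer $k>1+d/2$. The right-hand side is $O(\tau^{k+1-J})$ in the Sobolev space $H^k(M)$, uniformly in $s$. The heat semigroup is uniformly bounded on $H^k(M)$, which embeds in $C^1(M)$. By Duhamel's formula, $\dot b-e^{\ii\tau\psi}W$ is therefore $O(\tau^{k+1-J})$ in $C^1(M)$ at $s=t$. Since $W$ vanishes near $x_2,\ldots,x_r$, dividing \eqref{E:annihilate} by $\tau$ yields
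\begin{equation}\label{E:small}
\big[(\ii\,\xi\cdot\eta+\tau^{-1}\partial_\xi)W\big](0,t)=O(\tau^{k-J}).
\end{equation}
The left-hand side is a polynomial in $\tau^{-1}$. Hence its coefficient of $\tau^{-m}$ vanishes whenever $J>m+k$. We will contradict this.

\medskip\noindent
{\em Step 3: the leading coefficient.} Assign weight $1$ to each $z$-derivative and weight $2$ to $\partial_s$. In each of the operators $S$, $T$ and $\ii\,\xi\cdot\eta+\tau^{-1}\partial_\xi$, the coefficient of $\tau^{-j}$ has weight at most $j$. The same holds for their compositions. In a composition, the part of weight exactly $j$ at $z=0$ is found by discarding the lower-weight terms in each factor and freezing the coefficients at $z=0$, because a derivative that falls on a coefficient lowers the weight. This procedure replaces $T$ and $S$ with
\[
T_0=\frac{2\ii\,\partial_\eta}{\tau}-\frac{\partial_s-\Delta_0}{\tau^2},\qquad
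S_0=\frac{\ii(d-2)\partial_\eta}{\tau}-\frac{2\Delta_0}{\tau^2}.
\]

Suppose that $u$ solves the heat equation near $(0,t)$ and that the first nonzero term in the Taylor series of $u(\cdot,t)$ at $0$ is a homogeneous polynomial $q$ of degree $n$. Since $\partial_s^ju=\Delta^ju$, the derivatives of $u$ of weight less than $n$ vanish at $(0,t)$. Those of weight $n$ agree there with the derivatives of the polynomial $e^{(s-t)\Delta_0}q$. So, when one of the above compositions is applied to $u$, the coefficient of $\tau^{-n}$ at $(0,t)$ can be computed from the frozen operators and this polynomial. The term $\partial_s-\Delta_0$ in $T_0$ then contributes nothing, since it commutes with the frozen operators and annihilates the polynomial.

Assume first that $d\geq3$, and take $u=b-b_t(x_1)$, so that $Su=Sb$. The polynomial $q$ exists by Lemma~\ref{L:uc}, and $n\geq2$ because $x_1$ is a critical point of $b_t$. For $J>n+k$, the coefficient of $\tau^{-n}$ in \eqref{E:small} is, by \eqref{E:ED},
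\[
E_\eta\big(\ii(d-2)\partial_\eta q-2\Delta_0q\big)=-\frac{(2\ii)^{n-1}}{2}\,\big[(d-2)\D q+\rho\,\D\Delta_0q\big](\eta).
\]
The polynomial in brackets is homogeneous, and it is nonzero by Lemma~\ref{L:poly}. So this coefficient is nonzero for some unit vector $\eta$, a contradiction.

If $d=2$, then $Sb=-2\tau^{-2}\|\nabla\psi\|^{-2}\chi\Delta b$, and we take $u=\Delta b$. We have $\Delta b_t=P_t(\nu\circ\Delta)$. The distribution $\nu\circ\Delta$ is nonzero, for otherwise $b_t$ would be harmonic and hence constant, contrary to Lemma~\ref{L:uc}. Thus $\nu\circ\Delta$ is a source, and the same lemma shows that $q$ exists, with some degree $n\geq0$. For $J>n+2+k$, the coefficient of $\tau^{-n-2}$ in \eqref{E:small} is
\[
-2E_\eta(q)=2(2\ii)^{n-1}\D q(\eta).
\]
By Lemma~\ref{L:poly}, this is nonzero for some unit vector $\eta$, which is again a contradiction.
\end{proof}

\end{document}
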